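# A SHORT PROOF OF SAMSON'S INFORMATION INEQUALITIES FOR MARKOV CHAINS AND Φ-MIXING PROCESSES

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of Samson's transport–entropy inequalities for dependent random variables, with the same constant and the same mixing matrices. Along one martingale increment of the density, Marton's quadratic cost is dominated by the plain disagreement mass of a reweighted coupling, and this mass is controlled by cancelling common parts. The argument bounds the sum of the two squared distances at once and needs no reference product measure. An application to empirical processes is included.

## 1. Introduction.

Talagrand [9] discovered that convex functions of independent bounded variables concentrate at a rate that does not depend on their number. If $P$ is a product measure on $[0,1]^n$ and $F$ is convex and 1-Lipschitz with median $M$, then

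$$P(|F-M|\ge t)\le 4e^{-t^2/4},\qquad t\ge 0. \tag{1.1}$$

Marton [5] derived such bounds from a comparison between entropy and a transport cost, and extended them to contracting Markov chains. Write $\mathscr M(Q,R)$ for the set of couplings of $Q$ and $R$. Her cost is

$$d_2(Q,R)=\inf_{\Pi\in\mathscr M(Q,R)}\ \sup_\alpha\int\sum_{j=1}^n\alpha_j(y)\mathbf 1_{x_j\ne y_j}\,d\Pi(x,y),$$

where the functions $\alpha_j\ge0$ are subject to $\int\sum_j\alpha_j^2\,dR\le1$.

Samson [8] treated general dependent samples. To the law $P$ he attached a triangular matrix $\Gamma$ of mixing coefficients, with Euclidean operator norm $\|\Gamma\|$. His main theorem states that, for every probability measure $Q=fP$,

$$\max\{d_2(P,Q),\,d_2(Q,P)\}\le\|\Gamma\|\sqrt{2\operatorname{Ent}_P(f)},\qquad \operatorname{Ent}_P(f)=\int f\log f\,dP. \tag{1.2}$$

The proof writes down the joint density of an array of $n(n+3)/2$ variables. It invokes Goldstein's maximal coupling [4], in Fiebig's form [3], for every pair of histories that differ in their last entry. It then estimates four families of integrals by nested conditional Cauchy–Schwarz inequalities.

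Later extensions by Marton [6] (see the account in [7], Section 2.1) and by Wintenberger [11] take such a family of couplings as their hypothesis, so Goldstein's theorem is still needed to reach (1.2). Wintenberger moreover works with a sup–inf cost, which is related to $d_2$ by a minimax theorem, and he obtains the one-dimensional inequalities by duality.

The aim of this note is a direct proof of (1.2) whose only prerequisite, beyond standard inequalities, is the existence of conditional distributions. In fact, Theorem 1 below gives

$$d_2(P,Q)^2+d_2(Q,P)^2\le2\|\Gamma\|^2\operatorname{Ent}_P(f). \tag{1.3}$$

This symmetric form is known for $n=1$ ([8], Lemma 2) and for product measures ([2], Chapter 8).

The simplification comes from making the cost linear. Let $g$ and $h$ be consecutive terms of the martingale of $f$, and put $\theta=|g-h|/\max(g,h)$. If a coupling of $gP$ and $hP$ leaves their common mass in place, then every conditional probability of disagreement $p$ satisfies $p^2\le\theta p$. The quadratic cost is therefore at most a weighted disagreement mass. We absorb the weight into the measures, and it remains only to couple two fixed measures so that their coordinates rarely differ. A short induction does this. No family of couplings has to be chosen, no conditional Cauchy–Schwarz estimate occurs, and one computation covers both directions. We also avoid the assumption, made in the proof in [8], that $P$ has a density with respect to a product measure. That assumption fails, for example, for the law of $(U,U)$ with $U$ uniform on $[0,1]$.

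This linearization (Proposition 1) is the step we believe to be new. The other ideas have precedents. The intermediate measures given by the martingale are implicit in Samson's array, and Lemma 1 condenses his Lemmas 1 and 2 into one use of Taylor's formula. Lemma 2 is the part of Goldstein's theorem that we need, proved by the classical device of removing common parts (see also [10]). The final composition of couplings is the argument behind Marton's triangle inequality (see the erratum to [5]), of which a coordinatewise form appears in [11], Lemma 2.4. All these steps are proved below.

Section 3 uses the symmetric form of the theorem to improve the constants in Samson's tail bound for suprema of empirical processes.

## 2. Information inequalities for processes and exponential inequalities.

Let $X=(X_1,\dots,X_n)$ have law $P$ on $S^n$, where $S$ is a standard Borel space, for instance $\mathbb R$. We write $x_i^j=(x_i,\dots,x_j)$ and denote the law of $X_1^i$ by $P^i$. For $u\in S^i$, let $P_u$ be the conditional law of the whole vector $X$ given $X_1^i=u$. It is carried by $\{x:x_1^i=u\}$.

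Let $\mu$ and $\nu$ be finite measures of equal mass on a product space. A coupling of them is a measure with marginals $\mu$ and $\nu$. We set

$$\|\mu-\nu\|_j=\sup_A\big(\mu(A)-\nu(A)\big),$$

where $A$ ranges over the measurable sets that depend only on the coordinates of index at least $j$.

Throughout, $\Gamma=(\gamma_i^j)_{1\le i,j\le n}$ is a nonnegative matrix with $\gamma_i^i=1$ and $\gamma_i^j=0$ for $j<i$. We assume that, for $i<j$ and for all $u,v\in S^i$ outside some fixed $P^i$-null set,

$$u_1^{i-1}=v_1^{i-1}\quad\Longrightarrow\quad\|P_u-P_v\|_j\le(\gamma_i^j)^2. \tag{2.1}$$

For $j=i$, condition (2.1) holds automatically.

Both matrices of [8] qualify. In the first, $(\gamma_i^j)^2$ is the supremum of $\|P_u-P_v\|_j$ over all pairs with $u_1^{i-1}=v_1^{i-1}$. In the second, it is $2\operatorname{ess\,sup}_u\|P_u-P\|_j$, and (2.1) follows from the triangle inequality.

We recall the main examples from [8]. For independent variables, $\Gamma$ is the identity. For a Markov chain whose kernels contract total variation by a factor $a<1$, one can take $\gamma_i^j=a^{(j-i)/2}$, which gives $\|\Gamma\|\le(1-\sqrt a)^{-1}$. For a Φ-mixing process, one can take $\gamma_i^j=\sqrt{2\Phi_{j-i}}$ for $i<j$, which gives $\|\Gamma\|\le1+\sum_{k\ge1}\sqrt{2\Phi_k}$.

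Given a probability measure $\pi$ on $S^n\times S^n$, consider the conditional probabilities

$$p_j(x)=\pi(x_j\ne y_j\mid x),\qquad q_j(y)=\pi(x_j\ne y_j\mid y).$$

The cost $D_j(\pi)\ge0$ of the $j$th coordinate is defined by

$$D_j(\pi)^2=\int\big(p_j(x)^2+q_j(y)^2\big)\,d\pi=\int_{\{x_j\ne y_j\}}\big(p_j(x)+q_j(y)\big)\,d\pi. \tag{2.2}$$

**THEOREM 1.** *For every probability measure $Q=fP$, there is $\Pi\in\mathscr M(P,Q)$ such that*

$$\sum_{j=1}^nD_j(\Pi)^2\le2\|\Gamma\|^2\operatorname{Ent}_P(f). \tag{2.3}$$

*In particular, (1.3) and (1.2) hold.*

The last assertion follows from (2.3) by the Cauchy–Schwarz inequality. Indeed, $\int\alpha_j(y)\mathbf 1_{x_j\ne y_j}\,d\Pi=\int\alpha_jq_j\,dQ$, so that $d_2(P,Q)^2\le\sum_j\int q_j^2\,dQ$. Exchanging $x$ and $y$ gives $d_2(Q,P)^2\le\sum_j\int p_j^2\,dP$.

Before proving the theorem we record its exponential form. As in [8], it comes from the duality argument of Bobkov and Götze [1]. We write $|\cdot|$ for the Euclidean norm.

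**COROLLARY 1.** *Let $F$, $\alpha_j\ge0$ and $\beta_j\ge0$ be bounded measurable functions on $S^n$ such that, for all $x,y$,*

$$F(y)-F(x)\le\sum_{j=1}^n\big(\alpha_j(y)+\beta_j(x)\big)\mathbf 1_{x_j\ne y_j}.$$

*Then, for every $\lambda\ge0$,*

$$\int\exp\Big[\lambda(F-\mathrm E_PF)-\frac{\lambda^2\|\Gamma\|^2}{2}\big(|\alpha|^2+\mathrm E_P|\beta|^2\big)\Big]\,dP\le1. \tag{2.4}$$

PROOF. Let $Q=fP$. Integrating the hypothesis against $\Pi$, and using Cauchy–Schwarz and (2.3), we get

$$\begin{aligned}\lambda(\mathrm E_QF-\mathrm E_PF)&\le\lambda\|\Gamma\|\big(\mathrm E_Q|\alpha|^2+\mathrm E_P|\beta|^2\big)^{1/2}\sqrt{2\operatorname{Ent}_P(f)}\\&\le\frac{\lambda^2\|\Gamma\|^2}{2}\big(\mathrm E_Q|\alpha|^2+\mathrm E_P|\beta|^2\big)+\operatorname{Ent}_P(f).\end{aligned}$$

If $L$ denotes the exponent in (2.4), this reads $\mathrm E_QL\le\operatorname{Ent}_P(f)$. For $f=e^L/\mathrm E_Pe^L$, the right side equals $\mathrm E_QL-\log\mathrm E_Pe^L$. □

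For example, let $F$ be smooth and convex on $[0,1]^n$ with $|\nabla F|\le1$. The corollary applies to $F$ with $\alpha_j=|\partial_jF|$ and $\beta=0$, and to $-F$ with the roles of $\alpha$ and $\beta$ exchanged. This recovers Samson's analogue of (1.1),

$$P(|F-\mathrm E_PF|\ge t)\le2\exp\big(-t^2/(2\|\Gamma\|^2)\big).$$

We come to the proof of Theorem 1. Let $f_i=\mathrm E_P(f\mid x_1^i)$, so that $f_0=1$ and $f_n=f$. With the convention $0/0=0$, define $e_i\ge0$ by

$$e_i^2=\int\frac{(f_i-f_{i-1})^2}{\max(f_{i-1},f_i)}\,dP.$$

We shall move from $P$ to $Q$ through the measures $f_iP$. The $i$th move costs at most $\gamma_i^je_i$ in coordinate $j$, and the costs of successive moves add. The first lemma compares the $e_i$ with the entropy.

**LEMMA 1.** *We have $\sum_{i=1}^ne_i^2\le2\operatorname{Ent}_P(f)$.*

PROOF. The function $\phi(t)=t\log t$ is bounded below and $\phi''(t)=1/t$. By Taylor's formula, for $g>0$ and $h\ge0$,

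$$\phi(h)\ge\phi(g)+\phi'(g)(h-g)+\frac{(h-g)^2}{2\max(g,h)}.$$

Take $g=f_{i-1}$ and $h=f_i$, noting that $h=0$ almost surely where $g=0$. Conditionally on $x_1^{i-1}$, the linear term has mean zero. Hence $\int\phi(f_i)\,dP\ge\int\phi(f_{i-1})\,dP+e_i^2/2$. Iterate, starting from $\phi(f_0)=0$. □

**LEMMA 2.** *Two finite measures $\mu,\nu$ of equal mass on a product of $m$ standard Borel spaces have a coupling $\kappa$ such that*

$$\kappa(x_j\ne y_j)\le\|\mu-\nu\|_j,\qquad1\le j\le m.$$

PROOF. We use induction on $m$. Place the common part $\mu\wedge\nu$ on the diagonal $\{x=y\}$ and subtract it from both measures. This creates no disagreement and does not change $\mu-\nu$, so we may assume that $\mu$ and $\nu$ are mutually singular. Their common mass is then $\|\mu-\nu\|_1$, and every coupling satisfies the bound for $j=1$. This settles the case $m=1$.

If $m>1$, couple the marginals on the last $m-1$ coordinates by the induction hypothesis, which gives the bounds for $j\ge2$. Then draw $x_1$ from $\mu(\cdot\mid x_2^m)$ and $y_1$ from $\nu(\cdot\mid y_2^m)$. □

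**PROPOSITION 1.** *For each $1\le i\le n$, there is $\pi_i\in\mathscr M(f_{i-1}P,f_iP)$ such that $D_j(\pi_i)\le\gamma_i^je_i$ for all $1\le j\le n$.*

PROOF. Put $g=f_{i-1}$, $h=f_i$ and $\theta=|g-h|/\max(g,h)$. These functions depend only on the first $i$ coordinates. By the martingale property, $(g-h)_+P^i$ and $(h-g)_+P^i$ have the same marginal on $S^{i-1}$. Drawing these $i-1$ coordinates first, we obtain a coupling $\rho(du,dv)$ of the two measures under which $u_1^{i-1}=v_1^{i-1}$. The weight $w(u,v)=\theta(u)+\theta(v)$ is positive $\rho$-almost everywhere, and

$$\int w\,d\rho=\int\theta\,|g-h|\,dP=e_i^2.$$

Regard the pair $(u,v)$ as an $(n+1)$st coordinate, and consider the two measures

$$\mu=w(u,v)\,P_u(dx)\,\rho(du,dv),\qquad\nu=w(u,v)\,P_v(dy)\,\rho(du,dv).$$

Their last marginals coincide, so $\|\mu-\nu\|_{n+1}=0$. Both marginals of $\rho$ are absolutely continuous with respect to $P^i$, so integrating (2.1) against $w\rho$ gives $\|\mu-\nu\|_j\le(\gamma_i^je_i)^2$ for $i\le j\le n$.

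Let $\kappa$ be the coupling of $\mu$ and $\nu$ given by Lemma 2. The two copies of the last coordinate agree, so $\kappa$ is a measure in the variables $(x,y,u,v)$. Under it, $x_1^i=u$ and $y_1^i=v$, and in particular $x_j=y_j$ for $j<i$. Thus

$$\kappa(x_j\ne y_j)\le(\gamma_i^je_i)^2,\qquad1\le j\le n. \tag{2.5}$$

Now remove the weight: let $\sigma$ be the $(x,y)$-marginal of $w^{-1}\kappa$. Its marginals are $\int P_u\,d\rho=(g-h)_+P$ and $\int P_v\,d\rho=(h-g)_+P$. Adding to $\sigma$ the measure $\min(g,h)P$, placed on the diagonal, we obtain a coupling $\pi_i$ of $gP$ and $hP$.

Only $\sigma$ contributes to the event $\{x_j\ne y_j\}$. Comparing marginals, we see that the conditional probabilities of $\pi_i$ satisfy, $P$-almost everywhere,

$$p_j\,g\le(g-h)_+\le\theta g,\qquad q_j\,h\le(h-g)_+\le\theta h.$$

Hence $p_j(x)+q_j(y)\le\theta(x)+\theta(y)$ for $\pi_i$-almost all $(x,y)$. By (2.2),

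$$D_j(\pi_i)^2\le\int_{\{x_j\ne y_j\}}\big(\theta(x)+\theta(y)\big)\,d\sigma=\kappa(x_j\ne y_j),$$

and (2.5) concludes the proof. □

PROOF OF THEOREM 1. Let $W^0,\dots,W^n$ be a Markov chain in $S^n$ such that $(W^{i-1},W^i)$ has law $\pi_i$. The law $\Pi$ of $(W^0,W^n)$ belongs to $\mathscr M(P,Q)$. Fix $j$ and set

$$A_i=\{W_j^{i-1}\ne W_j^i\},\qquad\xi_i=\mathbb P(A_i\mid W^{i-1}),\qquad\eta_i=\mathbb P(A_i\mid W^i).$$

If $W_j^0\ne W_j^n$, then some $A_i$ occurs. The Markov property, read forward and backward, therefore gives

$$\mathbb P(W_j^0\ne W_j^n\mid W^0)\le\mathbb E\Big(\sum_i\xi_i\Bigm|W^0\Big),\qquad\mathbb P(W_j^0\ne W_j^n\mid W^n)\le\mathbb E\Big(\sum_i\eta_i\Bigm|W^n\Big).$$

By Jensen's inequality and the triangle inequality in the space $L^2$ of $\mathbb R^2$-valued random variables,

$$D_j(\Pi)\le\Big\|\sum_i(\xi_i,\eta_i)\Big\|_{L^2}\le\sum_i\|(\xi_i,\eta_i)\|_{L^2}=\sum_iD_j(\pi_i)\le\sum_i\gamma_i^je_i.$$

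Squaring and summing over $j$ gives $\sum_jD_j(\Pi)^2\le\|\Gamma\|^2\sum_ie_i^2$, and Lemma 1 yields (2.3). □

## 3. Tail inequalities for suprema of empirical processes.

Keep $X$ and $\Gamma$ as in Section 2. Given a countable class $\mathscr F$ of measurable functions from $S$ to $[-C,C]$, put

$$Z=\sup_{\psi\in\mathscr F}\Big|\sum_{j=1}^n\psi(X_j)\Big|,\qquad G=\sup_{\psi\in\mathscr F}|\psi|,\qquad V^2=\sum_{j=1}^nG(X_j)^2.$$

We exclude the trivial case $\mathbb E(V^2)=0$. Theorem 3 of [8] is the following bound with the constants 8 and 4 in place of 4 and 3. We follow Samson's deduction. The gain comes mainly from (2.3), which pays for both directions with a single entropy term.

**THEOREM 2.** *For every $t\ge0$ and for either sign,*

$$\mathbb P\big(\pm(Z-\mathbb EZ)\ge t\big)\le\exp\Big(-\frac1{4\|\Gamma\|^2}\min\Big(\frac tC,\frac{t^2}{3\,\mathbb E(V^2)}\Big)\Big). \tag{3.1}$$

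PROOF. Write $K=\|\Gamma\|^2$ and $b=\mathbb E(V^2)$. Let $0\le\lambda\le1/(KC)$ and $s=\lambda^2K$. Viewed as a function of the sample, $\pm Z$ satisfies the hypothesis of Corollary 1 with $\alpha_j(y)=G(y_j)$ and $\beta_j(x)=G(x_j)$. Hence

$$\mathbb E\exp\Big(\pm\lambda(Z-\mathbb EZ)-\frac s2(V^2+b)\Big)\le1. \tag{3.2}$$

The function $V^2$ satisfies the same hypothesis with $\alpha_j(y)=G(y_j)^2$ and $\beta=0$, and then $|\alpha|^2\le C^2V^2$. Since $sKC^2\le1$, inequality (2.4) with parameter $s$ gives $\mathbb Ee^{sV^2/2}\le e^{sb}$. By (3.2) and Cauchy–Schwarz,

$$\mathbb Ee^{\pm\lambda(Z-\mathbb EZ)/2}\le\big(\mathbb Ee^{s(V^2+b)/2}\big)^{1/2}\le e^{3\lambda^2Kb/4}.$$

Choose $\lambda=\min\{1/(KC),\,t/(3Kb)\}$. Markov's inequality then bounds the probability in (3.1) by $e^{-\lambda t/4}$. □
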